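# The most reliable networks of fractional degree are asymptotically semi-regular

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graphs that maximize all-terminal reliability when the order $n$ tends to infinity and the average degree tends to a non-integer $d>2$. Fix any edge survival probability in $(0,1)$. We show that, apart from $o(n)$ vertices, these graphs are locally trees with degrees $\lfloor d\rfloor$ and $\lceil d\rceil$, and that the two degrees are interleaved according to explicit balance rules. For an infinite set of values of $d$, the rules single out one tree, the same for every survival probability. At these values we obtain the exact exponential rates of the maximum reliability and of the maximum number of spanning trees, and we show that the first rate has a corner. In particular, random $(k,k+1)$ semi-regular bipartite graphs, $k\ge2$, and Kolokolnikov's small-world network of average degree $2.5$ are optimal up to a factor $e^{o(n)}$, with high probability.

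## 1. Introduction

The reliability $R(G,p)$ of a graph $G$ is the probability that it stays connected when each edge independently survives with probability $p$ and fails with probability $q=1-p$. Links are expensive, so a designer wants the largest reliability for given numbers of vertices $n$ and edges $m$. We consider sparse simple graphs and ask: *if the average degree $2m/n$ tends to a real number $d>2$, what do the most reliable graphs look like?*

This synthesis problem is classical [3, 4], and its answer can depend on $p$ [12]. Most structural results concern the two extremes. For $p$ near 1 and few edges, one is led to evenly subdivided cubic graphs [3, 6]. As $p\to0$, the problem is to maximize the number $\tau(G)$ of spanning trees. McKay [11] found its best growth rate among regular graphs, and the maximizers were recently shown to have degrees that differ by at most one [17]. At $p=1/2$, upper bounds were given in [5]. The growth rate along locally tree-like regular graphs is computed in [16].

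Our starting point is Kolokolnikov's paper [10], which conjectures that regular graphs are the most reliable for their average degree. It also looks for a replacement for regular graphs when $d$ is not an integer, and studies the algebraic connectivity of three candidates:

- random semi-regular bipartite (RSRB) graphs;
- random semi-regular (RSR) graphs, in which two degrees are wired without constraint;
- a small-world network, formed from a ring by randomly matching its odd vertices.

We show that, for reliability, RSRB graphs with consecutive degrees and the small-world network are asymptotically optimal among *all* graphs, whereas RSR graphs are not. Thus the wiring between the two degrees matters on the exponential scale.

Define
$$\psi(d,p)=\lim_{n\to\infty,\ 2m/n\to d}\ \frac1n\log\max_G R(G,p),\tag{1}$$
where the maximum is over graphs with $n$ vertices and $m$ edges. Call a sequence of graphs **optimal** if $n\to\infty$, $2m/n\to d$ and $\frac1n\log R\to\psi(d,p)$. The most reliable graphs form such a sequence. A **thread** is a path between vertices of degree 3 whose interior vertices have degree 2.

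**Main Result 1.1.** *Fix $0<p<1$. The limit (1) exists for all $d>2$ and is concave in $d$. If $d>2$ is not an integer, every optimal sequence has the following properties, with $o(n)$ exceptional vertices.*

*(a) Balls of any fixed radius are trees, and all degrees are $\lfloor d\rfloor$ or $\lceil d\rceil$.*

*(b) If $d>3$, the vertices of one of these degrees, called rare, are pairwise non-adjacent. There is an integer $j$ such that each of the other vertices, called common, has $j$ or $j+1$ rare neighbours.*

*(c) If $d>4$ and $r\geq1$ is fixed, then either every vertex has at most one rare vertex within distance $r$, or every vertex has at least one.*

*(d) If $d<3$, there are integers $\ell,j$ such that every edge lies on a thread of length $\ell$ or $\ell+1$, and every vertex of degree 3 meets $j$ or $j+1$ threads of length $\ell+1$.*

At certain degrees these rules leave only one tree $T_d$. Below, $D$ is the common degree and $D'=D\pm1$ is the rare degree.

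**Family A** ($D,D'\ge3$, $1\le j\le D$). Rare vertices are non-adjacent, and each common vertex has exactly $j$ rare neighbours. Here
$$d=\frac{D'(D+j)}{D'+j}.$$

**Family B** ($\ell\ge1$, $1\le j\le3$). The cubic tree is subdivided so that each vertex of degree 3 meets $j$ threads of length $\ell+1$ and $3-j$ threads of length $\ell$. Here
$$d=2+\frac{2}{3\ell+j-1}.$$

**Family C** ($D,D'\ge4$, $r\ge1$). The balls of radius $r$ around the rare vertices partition the tree. Here
$$d=D+\frac{D'-D}{V_r},\qquad V_r=1+D'\sum_{i=0}^{r-1}(D-1)^i .$$

A sequence is **locally $T_d$** if, for each radius, all but $o(n)$ of its balls are isomorphic to balls of $T_d$.

To state the optimal rate, put $h=p/(2q)$ and define $\rho,\phi,W$ by
$$\rho(x)=h\coth(x/2),\qquad \rho(\phi(y))=\rho(y)+1,$$
$$W(y,y')=p(1-e^{-y-y'})+q(1-e^{-y})(1-e^{-y'}).$$
For $t\ge0$, consider **messages** $x_{uv}$, sent from $u$ to a neighbour $v$, that satisfy
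$$c_v=t+\sum_{u\sim v}x_{uv},\qquad y_{uv}=c_u-x_{vu},\qquad x_{uv}=\phi(y_{uv}).\tag{2}$$
On a finite graph, the associated Bethe free energy is
$$B(G)=\sum_{uv\in E(G)}\log W(y_{uv},y_{vu})-\sum_v(\deg v-1)\log(1-e^{-c_v}).\tag{3}$$

**Main Result 1.2.** *Let $d$ belong to Family A, B or C, and fix any $0<p<1$.*

*(a) A sequence of connected graphs with $n\to\infty$ and $2m/n\to d$ is optimal if and only if it is locally $T_d$.*

*(b) For any finite graph $H$ covered by $T_d$, we have $\psi(d,p)=B(H)/|H|$, evaluated at the unique positive solution of (2) with $t=0$.*

*(c) The function $\psi(\cdot,p)$ is not differentiable at $d$.*

*(d) The optimal sequences in (a) also maximize the number of spanning trees for their order and size, up to a factor $e^{o(n)}$.*

The optimal tree does not depend on $p$. Family C gives infinitely many corners in every interval $(k,k+1)$ with $k\ge4$.

The $(k,k+1)$ RSRB graphs correspond to Family A with $j=D$ when $k\ge3$, and to Family B with $(\ell,j)=(1,3)$ when $k=2$. The small-world network corresponds to Family B with $(\ell,j)=(1,2)$. These random graphs are connected and locally tree-like with high probability, so they are optimal. An RSR graph of non-integer average degree violates Main Result 1.1 on a positive fraction of its vertices, so it is exponentially less reliable than the optimum.

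The table gives some of the resulting spanning tree rates.

| $d$ | optimal structure | $\lim(\max\tau)^{1/n}$ |
|---|---|---|
| $12/5$ | $(2,3)$ RSRB | 1.605 |
| $5/2$ | small-world network | 1.723 |
| $8/3$ | cubic, with a perfect matching subdivided | 1.915 |
| $24/7$ | $(3,4)$ RSRB | 2.757 |

The proof has three parts. We show that removing cycles by lifting never hurts. We then find the structure of trees that cannot be improved by two local exchanges. A compactness argument transfers this structure to all optimal sequences.

## 2. Derivation of main results

Throughout, $p$ is fixed and every sequence of graphs has order $n\to\infty$.

**A softened reliability.** Let $t>0$ and $z=e^{-t}$. Mark each vertex independently with probability $1-z$. Let $P(G)$ be the probability that every component of the surviving graph contains a marked vertex. For connected $G$,
$$(1-z)R\le P\le R\exp\big(2n\sqrt{et/p}\big).\tag{4}$$
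The first inequality is clear. For the second, a configuration with $i$ components can be connected by adding $i-1$ edges of a fixed spanning tree. Such configurations therefore have total probability at most $\binom{n-1}{i-1}p^{1-i}R$. All their components receive a mark with probability at most $(tn/i)^i$. Hence $P\le R\sum_i(etn^2/p)^i/i!^2$, which gives (4).

Let $\psi(d)$ be the largest possible value of $\limsup\frac1n\log R$ over sequences with average degree tending to $d$. Define $\psi_t(d)$ likewise, using $P$. By diagonalization, these values are attained and are upper semicontinuous in $d$.

The number $\psi(d)$ is the limit (1). Indeed, fix a large graph from a maximizing sequence and join copies of it by bridges until they cover about $(1-\epsilon)n$ vertices. Attach the remaining vertices as leaves. Each bridge or leaf multiplies $R$ by $p$. Since $d>2$, fewer than $m$ edges have been used, and adding the rest cannot decrease $R$. Now let $\epsilon\to0$. The same construction with two kinds of graph proves concavity, and hence continuity.

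We also have
$$\lim_{t\to0}\psi_t(d)=\psi(d).\tag{5}$$
The lower bound follows from (4). For the upper bound, a graph with at most $\epsilon n$ components can be connected by $\epsilon n$ extra edges, after which (4) applies. A graph with more components has $P\le(t/\epsilon)^{\epsilon n}$ when $t<\epsilon$. Let $t\to0$ and then $\epsilon\to0$.

**Locality.** We use the directed model behind cluster popping [8, 9]. Each vertex draws a **card**, which records its mark and a set of outgoing arcs. Each incident edge gives an arc independently with probability $p$. The cards are **successful** if every vertex has a directed path to a marked vertex.

Success has probability $P(G)$. In both models one can explore from the marked vertices, testing each edge at most once, and the two explorations have the same law.

Let $P(U)$ be the success probability when all vertices outside $U$ are marked automatically. For $v\in U$, put
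$$\beta_v(U)=1-P(U)/P(U-v)\in[0,z].$$
We write $\beta_v$ when $U$ is the whole vertex set. The next argument is standard for the local lemma and the lattice gas [14].

**Lemma 2.1.** *The ball of radius $j$ about $v$, together with its intersection with $U$, determines $\beta_v(U)$ to within $z^{j}$.*

*Proof.* A sink is a strongly connected set with no outgoing arc. Let $\nu(C)$ be the probability that $C$ is a sink. Success means that every sink contains a mark, and distinct sinks are disjoint. Therefore
$$P(U-v)-P(U)=\sum_{v\in C\subseteq U}z^{|C|}\nu(C)P(U\setminus C).$$
Divide by $P(U-v)$, and write $P(U\setminus C)/P(U-v)$ as a product of factors $(1-\beta_u(U'))^{-1}$ with $u\in C-v$ and $U'\subsetneq U$. By induction, $\beta_v(U)$ is a power series in $z$, convergent on $[0,1)$, with nonnegative coefficients. The same induction shows that the coefficient of $z^i$ depends only on the ball of radius $i$. Since $\beta_v(U)\le z$, the coefficients sum to at most 1. ∎

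The definitions of $\phi$ and $W$ give
$$e^{-\phi(y)}=\frac{q+(p-q)e^{-y}}{1-qe^{-y}},\qquad W(y,y')=(1-qe^{-y})(1-e^{-\phi(y)-y'}).\tag{6}$$
On a finite tree, conditioning on the edges at $v$ gives
$$\beta_v=z\prod_{u\sim v}\frac{q(1-\beta'_u)+p\beta'_u}{1-q\beta'_u},$$
where $\beta'_u$ is computed in the branch at $u$. Thus $\beta_v=e^{-c_v}$, where the messages solve (2).

By Lemma 2.1, exhaustion by finite subtrees defines messages on every locally finite tree, and they are smooth in $t>0$. On a finite graph we use the messages of its universal cover. This defines $B(G)$ for $t>0$.

By (6), we can rewrite (3) as
$$\sum_v\log\Big(1-e^{-t-\sum_{u\sim v}\phi(y_{uv})}\Big)+\sum_v\sum_{u\sim v}\log(1-qe^{-y_{uv}})-\sum_{uv\in E(G)}\log W(y_{uv},y_{vu}).$$
At a solution of (2), this expression is stationary in each $y_{uv}$, again by (6). Consequently
$$\frac{dB}{dt}=\sum_v\frac1{e^{c_v}-1},\qquad\text{while}\qquad\frac{d\log P}{dt}=\sum_v\frac{\beta_v}{1-\beta_v}.\tag{7}$$
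The second identity holds because $P$ is affine in each marking probability.

Both $B$ and $\log P$ vanish at $t=\infty$, and each summand in (7) is at most $z/(1-z)$. Every finite graph $G$ has lifts $\tilde G$ whose order and girth tend to infinity. For these, Lemma 2.1 and (7) give
$$\frac{\log P(\tilde G)}{|\tilde G|}\longrightarrow\frac{B(G)}{|G|}.\tag{8}$$

**Removing cycles.** Comparison with lifts is a familiar tool for other graph parameters [7]. For reliability, we combine stacks of cards, as in Wilson's algorithm [15], with Ruozzi's inequality for log-supermodular models [13].

**Lemma 2.2.** *For every graph $G$ and every family $\mathcal C$ of vertex-disjoint cycles,*
$$\log P(G)+\sum_{C\in\mathcal C}\log(1+w_C)\le B(G),\qquad w_C=\prod_{v\in C}zpq^{\deg v-1}.$$

*Proof.* Give each vertex an infinite stack of independent cards. Call a vector $N$ of nonnegative integers *Eulerian* if the first $N_v$ cards at each $v$ are unmarked, and all their arcs together give every vertex equal in-degree and out-degree.

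At most one Eulerian $N$ has successful next cards. Suppose that $N\neq N'$ both do, with $S=\{v:N'_v>N_v\}$ nonempty. For $v\in S$, card $N_v+1$ is unmarked. By success, one of these cards has an arc leaving $S$. Passing from $N$ to $N'$ thus increases the number of arcs leaving $S$ and does not increase the number entering it. This is impossible.

The next cards are independent of the earlier ones, so
$$P(G)\sum_N\Pr(N\text{ is Eulerian})\le1.$$
One way to be Eulerian is to use each edge equally often in both directions. We may then append, on any subfamily of $\mathcal C$, one card per vertex containing only the next arc of its cycle. The net flow identifies the subfamily. Hence
$$P(G)\,Z\prod_{C\in\mathcal C}(1+w_C)\le1,\qquad Z=\sum_Nz^{\sum_v N_v}\prod_{uv\in E(G)}K(N_u,N_v).\tag{9}$$
Here $K(a,b)$ is the probability that independent $\mathrm{Bin}(a,p)$ and $\mathrm{Bin}(b,p)$ variables agree. It remains to prove $\log Z\ge-B(G)$.

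The matrix of binomial probabilities has nonnegative $2\times2$ minors. By Cauchy–Binet so does $K$, which means that $K$ is log-supermodular. For vertex laws $\pi_v$ and couplings $\pi_{uv}$ of them, Ruozzi's inequality reads
$$\log Z\ge\sum_{uv}\big[\operatorname{Ent}(\pi_{uv})+\mathbb E_{\pi_{uv}}\log K\big]-\sum_v\big[(\deg v-1)\operatorname{Ent}(\pi_v)+t\,\mathbb E_{\pi_v}X\big],\tag{10}$$
where Ent is Shannon entropy. We include a proof for laws that are positive on $\{0,\dots,M\}$.

For a positive function $F$ of independent variables $X_i$, let
$$\operatorname{cap}F=\inf\mathbb E\Big[F\prod_if_i(X_i)\Big],$$
over positive $f_i$ with $\mathbb E\log f_i(X_i)=0$. If $F$ is log-supermodular, identifying two variables with the same law cannot decrease $\operatorname{cap}F$.

To see this, fix the other $f_i$ and average over the other variables. The result $e^{J(a,b)}$ is log-supermodular, by the four functions theorem [1]. Define
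$$\alpha(a+1)-\alpha(a)=J(a+1,a)-J(a,a),\qquad\alpha'(b)=J(b,b)-\alpha(b).$$
Supermodularity gives $J(a,b)\le\alpha(a)+\alpha'(b)$. Take $f_1\propto e^{-\alpha}$ and $f_2\propto e^{-\alpha'}$. For every admissible $f$, Jensen's inequality then gives
$$\operatorname{cap}F\le e^{\mathbb EJ(X,X)}\le\mathbb E\big[e^{J(X,X)}f(X)\big],$$
as claimed.

Start with $F=\prod K$, with a separate variable for each end of each edge. By Jensen's inequality, edge $uv$ contributes at least
$$\mathbb E_{\pi_{uv}}\log K+\operatorname{Ent}(\pi_{uv})-\operatorname{Ent}(\pi_u)-\operatorname{Ent}(\pi_v)$$
to $\log\operatorname{cap}F$. Identify the variables at each vertex and take $f_v(a)\propto z^a/\pi_v(a)$. This proves (10). It extends to laws with geometric tails by applying it to $\min(X,M)$ and letting $M\to\infty$, since $q^{a+b}\le K(a,b)\le1$.

Finally, the negative binomial series gives
$$\sum_bK(a,b)e^{-yb}=\frac{e^{-a\phi(y)}}{1-qe^{-y}}.$$
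So the law $\pi_{uv}(a,b)=W(y_{uv},y_{vu})K(a,b)e^{-ay_{uv}-by_{vu}}$ has marginals $\pi_u,\pi_v$, where $\pi_v(a)=(1-e^{-c_v})e^{-ac_v}$. Substitute these into (10). The means cancel because $\sum_{u\sim v}y_{vu}=(\deg v-1)c_v+t$, and what remains is $-B(G)$. ∎

**Two exchanges.** Partition the edges at a vertex into two parts, possibly empty. The pair $(s,s')$ of sums of incoming messages over the parts is called a **split**.

On a finite tree, $P$ equals $1-e^{-c_v}$ times one factor for each branch at $v$. It also equals $W(y_{uv},y_{vu})$ times one factor for each branch attached to the edge $uv$. Each factor depends only on its branch. This determines the effect of the following moves, when their two locations lie in different trees.

A **swap** takes vertices with splits $(s_1,s_1')$ and $(s_2,s_2')$ and exchanges their second parts. It multiplies $P$ by
$$\frac{(1-e^{-t-s_1-s_2'})(1-e^{-t-s_2-s_1'})}{(1-e^{-t-s_1-s_1'})(1-e^{-t-s_2-s_2'})}.\tag{11}$$
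Stretching a vertex into an edge, along a split $(s,s')$, multiplies $P$ by
$$p\,\frac{1-e^{-2t-s-s'}}{1-e^{-t-s-s'}}\left(1+\frac1{\rho(t+s)+\rho(t+s')}\right).\tag{12}$$
A **transfer** stretches one vertex and contracts an edge elsewhere. Swaps and transfers preserve $n$ and $m$.

The function $\log(1-e^{-c})$ is strictly concave. So at $t=0$, the absence of improving moves implies two conditions.

**(S1)** No split is strictly larger than another in both coordinates.

**(S2)** For every edge $uv$ and every split $(s,s')$, we have $\rho(y_{uv})+\rho(y_{vu})\le\rho(s)+\rho(s')$.

Consider rooted trees of bounded degree, none a single vertex, with messages that solve (2) at $t=0$ and are bounded away from zero. A nonempty set of such trees is a **stable family** if it is compact in the local topology, is closed under moving the root, and satisfies (S1) and (S2) across all its members.

Fix $r\ge1$. A **rule** is a choice of the parameters in Main Result 1.1, of one of two kinds:

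- degrees $k,k+1\ge3$, a choice of the common degree $D$, an integer $0\le j<D$ as in (b), and, if $k\ge4$, one of the alternatives in (c);
- degrees $2,3$, with $\ell\ge1$ and $0\le j\le2$ as in (d).

**Lemma 2.3.** *All trees of a stable family obey one common rule.*

*Proof.* Differentiating the definition of $\phi$ and using $\phi(y)<y$ gives
$$0<\phi'(y)=\frac{\sinh^2(\phi(y)/2)}{\sinh^2(y/2)}\le\Big(\frac{\phi(y)}y\Big)^2.\tag{13}$$
Thus $\phi(y)/y$ decreases strictly from 1 to 0, and $1/\phi(y)-1/y$ is nondecreasing.

*Step 1: two consecutive degrees.* Let $\delta,\Delta$ be the extreme degrees, let $y^-,y^+$ be the extreme values of $y_{uv}$, and put $x^\pm=\phi(y^\pm)$. Messages are positive, so $\delta\ge2$.

Apply (S1) to the splits $(y_{uv},x_{vu})$. It shows that some edge has $(y_{uv},y_{vu})=(y^-,y^+)$. Comparing with the splits $(c_v,0)$ gives $y^+\le c_v$ for every $v$. Therefore
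$$y^+\le y^-+x^+,\qquad \kappa:=y^+/x^+\le\delta.\tag{14}$$

Suppose that $\Delta\ge4$. Some split then has both coordinates at least $2x^-$. Using (S2) and the identity $2\rho(2x)=\rho(x)+h^2/\rho(x)$, we get
$$\rho(y^+)\le1+h^2/\rho(x^-).$$
If $\kappa\le2$, then $2\rho(y^+)\ge2\rho(2x^+)$, which gives $\rho(y^+)\ge1+h^2/\rho(x^+)$. These inequalities force $x^-=x^+$, contradicting $3x^-\le y^+\le2x^+$.

So $\kappa>2$, and (13) and (14) give
$$\Delta-1\le\frac{y^+}{x^-}\le y^+\Big(\frac1{x^+}+\frac1{y^-}-\frac1{y^+}\Big)\le\kappa+\frac1{\kappa-1}<\delta+1.$$
Hence the degrees always lie in $\{k,k+1\}$, where $k=\delta\ge2$.

*Step 2: one class is independent when $k\ge3$.* If only one degree occurs, a rule holds trivially, so assume that both occur. Let $\bar x_k$ be the positive solution of $x=\phi((k-1)x)$. Monotonicity of $\phi(y)/y$ gives $\bar x_k\le x^-\le x^+\le\bar x_{k+1}$. By (13),
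$$\frac{\bar x_{k+1}}{\bar x_k}\le\frac{(k-1)^2}{k(k-2)}<\frac k{k-1},\qquad \phi'\le\lambda:=\frac1{(k-1)^2}\ \text{ on }[(k-1)\bar x_k,\infty).\tag{15}$$
Thus every message sent by a vertex of degree $k+1$ exceeds every message sent by a vertex of degree $k$. By (S1), edges of types $(k,k)$ and $(k+1,k+1)$ cannot both occur. Call an independent class rare, and let $D$ be the other degree.

*Step 3: balanced neighbourhoods when $k\ge3$.* We may assume that some common vertices are adjacent, since otherwise each has $D$ rare neighbours.

If $u,v$ have equal degree and $c_u>c_v$, some message $x$ into $u$ exceeds some message $x'$ into $v$. Then (S1) gives
$$c_u-c_v\le x-x'.\tag{16}$$
By the *width* of a set of numbers we mean its maximum minus its minimum. Let $\sigma>0$ be the width of all messages into common vertices. Let $w_1,w_2,w_3$ be the widths of the messages from common to common, common to rare, and rare to common vertices, respectively. By (15) and (16),
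$$w_1\le\lambda(\sigma+w_1),\qquad w_2\le\lambda(\sigma+w_3),\qquad w_3\le2\lambda w_2.$$
Hence $w_3\le\sigma/7$ and $w:=\max(w_1,w_3)\le\sigma/(k(k-2))$.

When $k=3$ and $D=4$, common vertices have $y\ge3\bar x_3$. There, (13) and (15) give $\phi'\le(4/9)^2<1/5$, so $w\le\sigma/4$. In every case, therefore, $(D-1)w\le3\sigma/4$.

Suppose that a common vertex $u$ has at least two more neighbours of degree $k+1$ than a common vertex $v$. Separate one neighbour of degree $k+1$ at $u$, and one of degree $k$ at $v$. The split at $u$ has the larger first coordinate. The two kinds of incoming message are separated by a gap $\sigma-w_1-w_3$, so its second coordinate is larger by at least
$$\sigma-w_1-w_3-(D-2)w\ge\Big(1-\frac17-\frac34\Big)\sigma>0.$$
This contradicts (S1).

*Step 4: packing or covering when $k\ge4$.* Suppose that some vertex $v$ has no rare vertex within distance $r$. We show that rare vertices are more than $2r$ apart.

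All messages lie on one side of $\bar x_D$. Call $|x-\bar x_D|$ the *excess* of a message. If the other incoming excesses sum to $s$, a common vertex sends excess $g(s)$ and a rare vertex sends excess $g(\bar x_D+s)$. Here
$$g(s)=\big|\phi\big((D-1)\bar x_D\pm s\big)-\bar x_D\big|,$$
with the plus sign if $D=k$ and the minus sign otherwise. On the relevant interval, $g$ is strictly increasing and $\lambda$-Lipschitz, and $g(0)=0$. Put $e_0=g(\bar x_D)$ and $e_{i+1}=g(e_i)$.

The *depth* of a message is the distance from its sender to the nearest rare vertex on the sender's side. A message of depth at most $i$ has excess at least $e_i$. Let $M$ be the largest excess at depth at least $r$, and put $E=(D-1)M$.

All messages into $v$ have excess at most $M$. So by (S1), if one excess into a common vertex exceeds $M$, the others sum to at most $E$. This has two consequences.

- At each common vertex, the incoming excesses other than the largest sum to at most $E$.
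- A message from a rare vertex has excess above $M$, by Step 2, so the reverse message has excess at most $\lambda E$. A rare vertex therefore sends excess at most $e_0+\lambda\cdot k\lambda E\le e_0+\lambda E$.

Trace a message of depth at least $r$ backwards, always following the largest of the other incoming excesses. The trace reaches a rare sender after at least $r$ steps, or never. In either case, the two consequences give
$$M\le e_r+E\sum_{i\ge1}\lambda^i=e_r+\frac{E}{k(k-2)}\le e_r+\frac M2.$$
Thus $E\le2ke_r\le2k\lambda e_{r-1}<e_{r-1}$.

If two rare vertices were within distance $2r$, a middle vertex between a closest pair would receive two messages of depth at most $r-1$. This would give $E\ge e_{r-1}$, a contradiction.

*Step 5: two thread lengths when $k=2$.* Call $\rho(x)$ the *resistance* of a message. It increases by 1 at each vertex of degree 2 and is bounded. So every edge lies on a finite thread.

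A vertex of degree 3 that receives resistances $\xi,\xi'$ on two threads emits on the third the value
$$\zeta=\rho(y)=\xi\,\|\,\xi':=\frac{\xi\xi'+h^2}{\xi+\xi'}.$$
This is increasing in $\xi,\xi'>h$. Write $Q(s)=s\,\|\,s$. We will use
$$Q(u)-Q(s)=\frac{u-s}2\Big(1-\frac{h^2}{us}\Big),\qquad (u\,\|\,s)-Q(s)=\frac{(u-s)(s^2-h^2)}{2s(u+s)}.\tag{17}$$

Consider a thread of length $L$ whose ends emit $\zeta,\zeta'$. The splits along it have resistances $(\zeta+i,\zeta'+L-i)$ for $0\le i\le L$. By (S2), the totals $\zeta+\zeta'+L$ have width at most 1 over all threads.

Let $\omega$ be the width of the emitted values. The resistances received at vertices of degree 3 then have width at most $1+\omega$. By (17), $\omega<(1+\omega)/2$, so $\omega<1$.

If two thread lengths differed by at least 2, the split $i=1$ on the longer thread would have both resistances larger than the split $i=0$ on the shorter. This contradicts (S1). So the lengths lie in $\{\ell,\ell+1\}$.

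*Step 6: balanced threads when $k=2$.* We may assume that both lengths occur. Since $\omega<1$, every resistance received from a long thread exceeds every resistance received from a short one. By (S1), there is a $\theta$ such that the values emitted on long threads are at most $\theta$, and those emitted on short threads are at least $\theta$.

Put $s=\theta+\ell$. All received resistances lie in $[s,s+1]$, so
$$a:=\theta-Q(s)\ge0,\qquad b:=Q(s+1)-\theta\ge0.$$
Short threads deliver resistances in $[s,s+b]$, and long threads deliver resistances in $[s+1-a,s+1]$. By (17),
$$a+b=\frac\varepsilon2,\qquad\varepsilon=1-\frac{h^2}{s(s+1)}<1.$$
Also $\theta\ge Q(s)\ge\max(h,s/2)$, so $s\ge h+1$ and $s\ge2$. There are two imbalances to exclude.

First, suppose that one vertex has three long threads and another has at least two short ones. Then
$$Q(s+1-a)\le\theta\le(s+1)\,\|\,(s+b).$$
With $\gamma'=1-h^2/(s+1)^2$, (17) gives $(1-b)\gamma'/4\le b\le a\gamma'/2$. Hence $2a+b\ge1$, contradicting $a+b<1/2$.

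Second, suppose that one vertex has three short threads and another has at least two long ones. Then
$$s\,\|\,(s+1-a)\le\theta\le Q(s+b).$$
The right inequality gives $a\le b\varepsilon/2$. With $\gamma=1-h^2/s^2$, we obtain
$$\frac{(1-a)s\gamma}{2(2s+1-a)}\le a\le\frac{\varepsilon^2}{2(2+\varepsilon)}.\tag{18}$$
Since $h\le s-1$ and $s\ge2$, we have $\varepsilon\ge\frac{3s-1}{s(s+1)}\ge\frac2{2s-1}$. Therefore
$$1-\frac{3\varepsilon^2}{2+\varepsilon}=(1-\varepsilon)\Big(1+\frac{2\varepsilon}{2+\varepsilon}\Big)\ge(1-\varepsilon)\Big(1+\frac1s\Big)=1-\gamma.$$
The upper bound in (18) now gives $a\le\gamma/6\le1/6$. The lower bound, with $s\ge2$, then gives $a\ge5\gamma/29>\gamma/6$. This is a contradiction. ∎

**From stable families to finite graphs.** Fix $d>2$ and let $I=[(d+2)/2,\,d]$. Choose an integer $L$ with $2+2/L<(d+2)/2$. Choose $\epsilon_0>0$ such that the $L$-fold iterate of $\phi$ satisfies $\phi^{\circ L}(2x)>x$ for $0<x<\epsilon_0$. We keep only the finitely many rules with $k\le d$ (first kind) or $\ell\le2\rho(\epsilon_0)$ (second kind).

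Call a vertex *good* for a rule if, in the universal cover, the rule holds there and all nearby degrees are permitted. Nearby means within distance $r$ for the first kind of rule and $\ell+1$ for the second. Define
$$\operatorname{def}(G)=\min_{\text{rules}}\ \sum_{v\text{ not good}}(1+\deg v).$$
Lifts preserve $\operatorname{def}(G)/n$. Adding or deleting an edge changes $\operatorname{def}$ by at most a constant, independently of the maximum degree. This is because a vertex whose status changes is joined to that edge by a short path with bounded degrees.

**Lemma 2.4.** *There is an $\eta>0$, depending on $p,d,r$, such that every sequence with average degree tending to $d$ satisfies*
$$\log R(G)+\eta\operatorname{def}(G)\le n\psi(d)+o(n).$$

*Proof.* Let $S$ be the largest value of $\limsup(\log P+\eta\operatorname{def})/n$ over sequences with maximum degree at most $\Delta$ and average degree tending to $d'$. We claim that, for some $\eta>0$,
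$$S\le\psi_t(d')\qquad\text{whenever }d'\in I,\ \ 0<t\le\eta,\ \ \Delta\ge1/\eta.\tag{19}$$

Otherwise there are counterexamples with $\eta_i,t_i\to0$ and $\Delta_i\to\infty$. For each $i$, take a sequence whose value converges to $S$. It has $\liminf\operatorname{def}/n>0$. By Lemma 2.2 and (8), we may pass to lifts and assume that its girth tends to infinity.

Pass to a locally convergent subsequence. Let $\mathcal S_i$ be the support of its limit, equipped with messages at $t=t_i$. This set is compact and closed under moving the root. Every rule on our list fails somewhere in it.

*No move gains much.* Consider a swap or transfer on two members of $\mathcal S_i$ that respects the degree bound and changes at most $N$ edges. Its factor, given by (11) or (12), is at most $e^{O(N\eta_i)}$.

Indeed, the balls of any fixed radius around its two locations occur with positive density. We can therefore perform the move at a positive density of pairs of mutually distant locations. Marking all endpoints of the changed edges makes the old and new success probabilities equal. So the effect of one move is a product of boundedly many factors $(1-\beta_v(U))^{\pm1}$. By Lemma 2.1, it approaches the tree value as the radius grows. A larger factor would thus contradict the maximality of $S$.

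*Some vertex receives two messages of size at least $\epsilon_0$.* In a graph of the sequence, repeatedly delete a vertex of degree at most 1, or $L$ consecutive vertices of degree 2. This removes at most $1+1/L$ edges per vertex, so a positive fraction of the vertices remain.

Let $x>0$ be the least of the original messages on the remaining edges. Tracing back at most $L$ steps reaches a vertex with at least three remaining edges. Hence $x\ge\phi^{\circ L}(2x)$, and so $x\ge\epsilon_0$. Thus $\mathcal S_i$ contains a vertex $u$ that receives two messages of size at least $\epsilon_0$.

*All messages are bounded below, uniformly for large $i$.* Move one of these two edges from $u$ to a vertex $v$ of degree at most 2. The factor (11) is at least $(1-e^{-\epsilon_0})^2/(1-e^{-c_v})$. So $c_v$ is bounded below for such $v$, and in particular there are no isolated vertices.

Let $x_{vw}$ be the least message in $\mathcal S_i$. If $\deg v\ge3$, then $x_{vw}\ge\phi(2x_{vw})$, so $x_{vw}\ge\epsilon_0$. Otherwise contract $vw$ and subdivide one of the two edges at $u$. This transfer respects the degree bound and changes boundedly many edges. Since $y_{vw}+y_{wv}\ge c_v$ is bounded below, (12) shows that its factor is at least
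$$(1+o(1))\,\frac{1+1/(2\rho(\epsilon_0))}{1+1/\rho(y_{vw})}.$$
Hence $y_{vw}$ and $x_{vw}$ are bounded below. Write $\epsilon_1>0$ for the resulting bound on all messages.

*Degrees are bounded, uniformly for large $i$.* Some vertex $v$ has degree at most $d$. Since $\phi\le\log(1/q)$, its value $c_v$ is bounded above. Moving an edge from any vertex $w$ to $v$ has factor at least
$$\big(1-e^{-(\deg w-1)\epsilon_1}\big)\frac{1-e^{-c_v-\epsilon_1}}{1-e^{-c_v}}.$$
This factor is at most $1+o(1)$, which bounds $\deg w$.

For large $i$, all swaps and transfers are now allowed and change boundedly many edges. A subsequence of the $\mathcal S_i$ therefore converges in the Hausdorff metric to a stable family. By Lemma 2.3, that family obeys a rule.

The rule is on our list. A vertex of degree at most $d$ gives $k\le d$, and a vertex with two incoming messages at least $\epsilon_0$ gives $\ell\le2\rho(\epsilon_0)$. Being good is a property of a bounded ball, so $\mathcal S_i$ obeys the same rule for large $i$. This contradiction proves (19).

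Now take any sequence with average degree tending to $d$. Split each vertex of degree above $\Delta$ into vertices with degrees between $\lfloor\Delta/2\rfloor$ and $\Delta$. There are $O(n/\Delta)$ pieces. Marking all of them shows that $P$ falls by at most a factor $(1-z)^{O(n/\Delta)}$. For large $\Delta$, $\operatorname{def}$ does not decrease.

Apply (19), let $\Delta\to\infty$, and use the upper semicontinuity of $\psi_t$. We obtain
$$\limsup\frac{\log P+\eta\operatorname{def}}n\le\psi_t(d).$$
The lemma follows from (4) and (5). ∎

**Derivation of Main Result 1.1.** Existence and concavity of the limit were proved above. By Lemma 2.4, an optimal sequence has $\operatorname{def}=o(n)$. Its average degree forces the permitted degrees to be $\lfloor d\rfloor$ and $\lceil d\rceil$. Vertices of other degrees meet only $o(n)$ edges.

It remains to exclude short cycles. By Lemma 2.2 and (8), any family of vertex-disjoint cycles satisfies
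$$\sum_C\log(1+w_C)\le n\big(\psi_t(d)-\psi(d)\big)+o(n).$$
For cycles of bounded length through vertices of bounded degree, $w_C$ stays bounded below as $t\to0$. By (5), a maximal disjoint family of such cycles has $o(n)$ members. Hence all but $o(n)$ balls of any fixed radius are trees. ∎

**Derivation of Main Result 1.2.** We first determine which average degrees each rule permits. For Family C, use rules with the corresponding value of $r$.

Let $\bar j$ be the mean number of rare neighbours of a common vertex, or of long threads at a vertex of degree 3. Counting edges gives, respectively,
$$\frac{2m}n=\frac{D'(D+\bar j)}{D'+\bar j}\qquad\text{or}\qquad\frac{2m}n=2+\frac2{3\ell+\bar j-1}.$$
Since $j\le\bar j\le j+1$, each rule confines the average degree to an interval. These intervals cover $(2,\infty)$ and meet only at their endpoints. The non-integer endpoints are exactly Families A and B. At an endpoint the count is constant, so the universal cover is $T_d$.

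For Family C, count non-backtracking walks of length at most $r$ that start at a rare vertex and meet no other. Each rare vertex starts at most $V_r$ of them. The alternative "at least one" therefore forces the density of rare vertices to be at least $1/V_r$. Under "at most one", each rare vertex starts exactly $V_r$ walks and all endpoints are distinct, so the density is at most $1/V_r$. Equality in either case means that the balls partition the vertices.

When some vertices are not good, all these counts hold with errors of order $\operatorname{def}$. So every optimal sequence is locally $T_d$.

The tree $T_d$ has finitely many vertex types, and counting the edges between types determines their proportions. A finite graph $H$ covered by $T_d$ is obtained by taking vertices in these proportions, pairing the appropriate edge ends, and lifting if necessary.

By Lemma 2.1 and (7), every locally $T_d$ sequence has $\frac1n\log P\to B(H)/|H|$ for each $t>0$. By (4), all connected locally $T_d$ sequences have the same reliability rate, namely $\lim_{t\to0}B(H)/|H|$. An optimal sequence is among them, so all of them are optimal. This proves (a).

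As $t\to0$, the messages on $H$ stay bounded below, by the argument with $\phi^{\circ L}$ in Lemma 2.4. Their limit points are positive solutions of (2) at $t=0$. Such a solution is unique: for two solutions $x,x'$, a maximum ratio $\Lambda=\max x_{uv}/x'_{uv}>1$ would contradict $\phi(\Lambda y)<\Lambda\phi(y)$. This proves (b).

For (c), join optimal graphs of equal order, with average degrees tending to $d+\epsilon$ and $d-\epsilon$, by one edge. The counts above show that each rule confines the average degree to one side of $d$. So the joined graph has $\operatorname{def}\ge c\epsilon n-o(n)$, with $c>0$ independent of small $\epsilon$. Lemma 2.4 gives
$$\frac{\psi(d+\epsilon)+\psi(d-\epsilon)}2\le\psi(d)-c\eta\epsilon.$$
Thus the two one-sided derivatives differ.

For (d), every graph satisfies
$$p^{n-1}q^m\tau(G)\le R(G,p)\le p^{n-1}\tau(G).$$
Let $H_n$ be connected and locally $T_d$, and let $G_n$ have the same order and size. By (a), $\tau(G_n)\le q^{-m}e^{o(n)}\tau(H_n)$ for every fixed $p$. Let $p\to0$. ∎

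The table in Section 1 follows from (3) by rescaling the messages by $p$ and letting $p\to0$. This replaces $\phi(y)$ by $y/(1+y)$, $W(y,y')$ by $y+y'+yy'$, and $1-e^{-c}$ by $c$.

## 3. Discussion and open problems

We found balance rules for the most reliable graphs at every non-integer average degree $d>2$, and we identified the optimal tree on three infinite families. For integer $d$, the same proof shows that all but $o(n)$ vertices have degree $d$.

Our conclusions are asymptotic: they allow $o(n)$ exceptional vertices and factors $e^{o(n)}$. At the remaining non-integer degrees we have not evaluated $\psi$. There, condition (S1) should impose further layers of balance.

**Challenge 1.** *Determine the optimal local structure for every real $d>2$. For which $d$ is it independent of $p$?*

The corners have a practical meaning. If each edge costs a fixed amount of log-reliability, the best average degree locks onto each value in Families A, B and C for a whole interval of costs. This resembles the devil's staircase of the one-dimensional repulsive Ising model [2].

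**Conjecture 1.** *For each $0<p<1$, the corners of $\psi(\cdot,p)$ are dense in $(2,\infty)$.*

Finally, the small-world network and the $(2,3)$ RSRB graph were proposed in [10] for their algebraic connectivity, which our results do not address.

**Challenge 2.** *Do large-girth graphs of Family B attain the largest asymptotic algebraic connectivity among graphs of maximum degree 3 with the same average degree?*
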